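# Kink estimation with covariates: minimax exponents and adaptive confidence intervals under an unknown design

Claude

*Autonomous unpublished manuscript*

**Abstract:** A regression function of $d$ variables is the sum of a change of slope at an unknown threshold in the first variable and a Hölder function of smoothness $s>1$. The design density is unknown, and is only assumed to be bounded above and below. We show that the threshold can be estimated at the rate $n^{-\kappa_s}$, where
$$\kappa_s=\min\Big\{\frac{s}{2s+1},\ \frac sd+\frac{d-2s-1}{d(d+3)}\Big\},$$
and that for Gaussian errors no larger exponent is possible. The univariate rate thus survives exactly up to dimension $2s+1$, although with a known design it is attainable in every dimension. The same critical dimension holds for the location and the size of a kink of any order $\gamma\le s-1$. For a change of slope and Gaussian errors of known variance, we also show that confidence intervals for the threshold which are honest and adaptive over the full Hölder classes, $1<\underline s\le s\le\overline s$ with $\underline s<\overline s$, exist if and only if $\overline s-1\le 2d(\underline s-1)/(d+4\underline s+1)$. No self-similarity condition is involved.

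**Keywords and phrases:** Adaptive confidence intervals, change-point estimation, covariate adjustment, minimax lower bounds, random design.

## 1. Introduction

Let $(X_j,Y_j)$, $j=1,\dots,n$, be independent copies of a pair $(X,Y)$ satisfying
$$Y=f(X)+\varepsilon,\qquad f(x)=\frac{a}{\gamma!}\,\big(x^{(1)}-\theta\big)_+^\gamma+g(x),\qquad x\in[0,1]^d. \tag{1.1}$$
Here $x^{(1)}$ is the first coordinate of $x$, the order $\gamma\in\mathbb N$ of the kink is given, and $g$ is Hölder smooth of order $s>\gamma$. The location $\theta$, the size $a$, the function $g$ and the density $p$ of $X$ are unknown. We ask how accurately the kink can be estimated if $p$ has no smoothness, and whether confidence intervals can adapt to $s$.

If $p$ is smooth, the other coordinates can be discarded, since $E[g(X)\mid X^{(1)}]$ is again smooth. An assumption of this kind underlies the regression kink design (Card et al., 2015). It is doubtful when units sort themselves around a threshold. The composition of the sample may then change abruptly, and one has to adjust for covariates. Hansen (2017) treats an unknown threshold with linear adjustment. Frölich and Huber (2019) study nonparametric adjustment at a known discontinuity, under smoothness conditions on the design on either side.

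For $d=1$, Goldenshluger et al. (2006) and Cheng and Raimondo (2008) developed estimators based on zero crossings. For an equidistant design and $s\ge\gamma+1$, Bengs and Holzmann (2019) obtained the optimal Hölder rates $n^{-(s-\gamma+1)/(2s+1)}$ for $\theta$ and $n^{-(s-\gamma)/(2s+1)}$ for $a$. They observed that the discreteness of the design is harmless for kinks. They also constructed honest and adaptive confidence sets. In view of Low (1997) and Cai and Low (2004), they restricted the Hölder classes by a self-similarity condition in the manner of Giné and Nickl (2010); see also Bull (2012).

We show that covariates change both parts of this theory. First, for $\gamma=1$ we determine the minimax exponent for $\theta$, for every $d$ and $s>1$. Above dimension $2s+1$ the gaps in the design dominate the error. The optimal estimator then uses rare pairs of observations that lie very close together on opposite sides of the kink. Second, for Gaussian errors of known variance, we determine all ranges of smoothness over which honest and adaptive intervals for $\theta$ exist on the full Hölder classes. There is such a range precisely when $d>4\underline s+1$. The lower bounds are the main part of the work, and they hold even if $p$ is known to lie within one percent of the uniform density.

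Several ideas come from work on other functionals. Close pairs were used by Robins et al. (2008) for the error variance and by Gao and Han (2020) for treatment effects. Dobriban et al. (2026) correct close pairs by a polynomial fit on a coarser scale in variance estimation. Lower bounds that perturb the design and the regression function jointly go back to Robins et al. (2009). Shen et al. (2020) match moments on sparsely occupied cells, and Aronow and Lopatto (2026a) give lower bounds for the variance under a rough design. Sizing a confidence set by an estimated quadratic functional is familiar from $L_2$-balls; see Robins and van der Vaart (2006) and, without design smoothness, Aronow and Lopatto (2026b). Our main new tool is an interpolation lemma in a tensor norm. It shows that larger clusters of observations do not improve on the exponent obtained from pairs.

Section 2 presents the estimator and the rates, and Section 3 the confidence intervals. Section 4 lists open questions. Proofs are given in Section 5, except for that of the interpolation lemma, which is in Appendix A.

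## 2. Optimal kink estimation under an unknown design

### 2.1. The function class

Let $\|g\|_s$ be the maximum of the sup-norms of all partial derivatives of $g$ of order at most $\lceil s\rceil-1$ and of the Hölder constants, with exponent $s-\lceil s\rceil+1$, of those of the highest order.

**Definition 2.1.** *Fix $L,M>1$. For $s>\gamma$, the class $\mathcal F_s$ consists of all pairs $(f,p)$ such that $f$ has the form (1.1), $p$ is a density on $[0,1]^d$, and*
$$\theta\in[1/4,3/4],\qquad 1/L\le|a|\le L,\qquad \|g\|_s\le L,\qquad 1/M\le p\le M .$$

**Assumption 1** (Errors). $E[\varepsilon\mid X]=0$ and $E[\varepsilon^2\mid X]\le\sigma^2$.

By *Gaussian errors* we mean that $\varepsilon\sim N(0,\sigma^2)$ is independent of $X$, with $\sigma>0$ known. Procedures may be randomized and may depend on $L,M,\sigma$. All $O_P$-statements are uniform over the class under consideration.

### 2.2. The estimator

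Let $\gamma=1$. We improve a pilot estimate in a bounded number of steps.

Fix a degree $D\ge\lceil s\rceil-1$. Take a set of interior points of $[0,1]^d$ that is unisolvent for polynomials of degree at most $D$, and surround its points by small disjoint cubes. If these *anchor cubes* are small enough, any choice of one point from each is unisolvent, with uniformly bounded Lagrange polynomials. By translation and scaling, every cube has anchor cubes.

Let $\rho\asymp n^{-1/d}$. The widths used by our procedures are rounded to powers of two, which affects only constants. We cut the data into independent Poisson samples, and each step uses fresh samples of expected total size $2\rho^{-d}$. The constant in $\rho$ is taken so large that the data suffice with probability tending to one.

A step starts from a value $t\in[1/4,3/4]$ and a width $w$. Put $h=\max(w,\rho)$. For a dyadic cube $S\subset[0,1]^{d-1}$ of side $r$, let
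$$B_\pm(S)=(t\pm[r,2r])\times S .$$
For $d=1$ the factor $S$ is absent. The step has $(h/\rho)^d$ rounds, each using two Poisson samples of intensity $h^{-d}p$. In each round, a cube $S$ of side $h$ yields a *stencil* if both of the following hold.

* The first sample has a point in every anchor cube of $B_+(S)$ and of $B_-(S)$. We select one point from each at random. Let $\hat P_\pm$ be the polynomials interpolating the selected responses on the two sides.
* For some dyadic $S'\subset S$ of side $w$, the second sample has a point in both $B_+(S')$ and $B_-(S')$. We take the first such $S'$ in a fixed order, and select observations $(X_\pm,Y_\pm)$ from these two boxes at random.

With $x_0=(t,\text{center of }S')$, put
$$Z=\big\{Y_+-\hat P_+(X_+)+\hat P_+(x_0)\big\}-\big\{Y_--\hat P_-(X_-)+\hat P_-(x_0)\big\},\qquad Z'=\partial_1(\hat P_+-\hat P_-)(x_0).$$
The averages $\bar Z$ and $\bar Z'$ over all stencils estimate $a(t-\theta)$ and $a$. The step returns the zero crossing $t-\bar Z/\bar Z'$, projected onto $[1/4,3/4]$. If this is undefined, it returns $t$.

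From one step to the next, $w$ is divided by a small power of $n$, until it reaches
$$w_s=\begin{cases}n^{-1/(2s+1)},&d\le 2s+1,\\ \big(n^{1-(s-1)/d}\big)^{-2/(d+3)},&d>2s+1.\end{cases} \tag{2.1}$$
The pilot estimate and the power of $n$ are specified in Section 5.1. We denote the output of the step with width $w_s$ by $\hat\theta_s$.

### 2.3. Optimal rates of convergence

Recall that
$$\kappa_s=\min\Big\{\frac{s}{2s+1},\ \frac sd+\frac{d-2s-1}{d(d+3)}\Big\}. \tag{2.2}$$
This is strictly increasing in $s$. The second term is the smaller one exactly when $d>2s+1$.

**Theorem 2.2.** *Let $\gamma=1$, $s>1$ and $d\ge1$. Under Assumption 1, $\hat\theta_s-\theta=O_P(n^{-\kappa_s})$ over $\mathcal F_s$.*

**Theorem 2.3.** *Let $\gamma=1$, $s>1$ and $d\ge1$, and let the errors be Gaussian. For every $\xi>0$,*
$$\liminf_{n\to\infty}\ \inf_{\hat\theta}\ \sup_{\mathcal F_s}P\big(|\hat\theta-\theta|\ge n^{-\kappa_s-\xi}\big)\ge\tfrac12 . \tag{2.3}$$

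For example, if $s=2$ the rate is $n^{-2/5}$ up to $d=5$, and the exponent is $(3d+1)/(d(d+3))$ thereafter.

**Remark** (Known or smooth design). Suppose that $\|p\|_s$ is bounded. Then $E[g(X)\mid X^{(1)}]$ is a ratio of $s$-Hölder functions whose denominator is at least $1/M$. Discarding the other coordinates gives model (1.1) with $d=1$, under Assumption 1 and with new constants. Theorem 2.2 then yields the rate $n^{-s/(2s+1)}$. If $p$ is known, retaining each observation with probability $1/(Mp(X))$ makes the design uniform, with the same conclusion. The loss above dimension $2s+1$ therefore requires a design that is both rough and unknown.

The critical dimension does not depend on the order of the kink.

**Theorem 2.4.** *Let $\gamma\ge1$, $s\ge\gamma+1$ and $d_s=\max(d,2s+1)$. Put $i=\gamma-1$ for the parameter $\theta$, and $i=\gamma$ for the parameter $a$. Under Assumption 1, the parameter can be estimated over $\mathcal F_s$ at the rate $n^{-(s-i)/d_s}$. For Gaussian errors, the bound (2.3) holds for this parameter with $\kappa_s-i/d_s$ in place of $\kappa_s$. Consequently, for Gaussian errors, the univariate rate $n^{-(s-i)/(2s+1)}$ is attainable if and only if $d\le2s+1$.*

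The upper bounds are proved in Section 5.1 and the lower bounds in Section 5.4.

## 3. Adaptive confidence intervals

Let $\gamma=1$ and $1<\underline s<\overline s$. Intervals $C_n$ are *honest* at level $1-\alpha$ if
$$\liminf_{n\to\infty}\ \inf_{s\in[\underline s,\overline s]}\ \inf_{\mathcal F_s}P(\theta\in C_n)\ge1-\alpha .$$
They are *adaptive* if their length satisfies $|C_n|=O_P(n^{-\kappa_s})$ over $\mathcal F_s$ for every $s\in[\underline s,\overline s]$. Define
$$s^*=1+\frac{2d\,(\underline s-1)}{d+4\underline s+1}. \tag{3.1}$$
Then $s^*>\underline s$ if and only if $d>4\underline s+1$. In that case $d>2s^*+1$, since $s^*<2\underline s-1$.

### 3.1. Construction

**Assumption 2** (Known variance). $E[\varepsilon\mid X]=0$, $E[\varepsilon^2\mid X]=\sigma^2$ is known, and $E[\varepsilon^4\mid X]$ is bounded by a known constant.

Suppose that $\overline s\le s^*$. Take $D=\lceil\overline s\rceil-1$, $t=\hat\theta_{\underline s}$ and
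$$\ell=n^{-2/(d+4\underline s+1)}=o(\rho).$$
For each sign $\pm$, form stencils as in Section 2.2 with $w=\ell$, but now require two observations $(X,Y)$ and $(X',Y')$ in the *same* box $B_\pm(S')$. The contrast
$$H=Y-Y'-\hat P_\pm(X)+\hat P_\pm(X')$$
has a known conditional variance $v_H$ given the design. Summing over these stencils and both signs, set
$$\hat V=\frac{1}{n^2\ell^{d+1}}\sum(H^2-v_H),\qquad \hat\Gamma=\min\big\{\rho^{\underline s-1},\ \ell^{\underline s-1}+\ell^{-1}\hat V_+^{1/2}\big\},\qquad \hat w=(n\hat\Gamma)^{-2/(d+3)}.$$
Let $\hat\theta$ be the output of one further step from $t$ with width $\hat w$, and let
$$C_n=\big[\hat\theta-C_\alpha\hat w\hat\Gamma,\ \hat\theta+C_\alpha\hat w\hat\Gamma\big]. \tag{3.2}$$

### 3.2. The range of adaptation

**Theorem 3.1.** *Let $\gamma=1$, $1<\underline s<\overline s\le s^*$ and $\alpha\in(0,1)$, and suppose that Assumption 2 holds. If the constant $C_\alpha$ is large enough, the intervals (3.2) are honest and adaptive.*

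**Theorem 3.2.** *Let $\gamma=1$, $\underline s>1$, $\overline s>\max(\underline s,s^*)$ and $\alpha<1/2$, and let the errors be Gaussian. There are $s\in(\underline s,\overline s]$ and $\xi>0$ such that all honest intervals satisfy*
$$\liminf_{n\to\infty}\ \sup_{\mathcal F_s}P\big(|C_n|\ge n^{-\kappa_s+\xi}\big)\ge1-2\alpha .$$

The proofs are in Sections 5.2 and 5.5.

**Remark** (Relation to Low's bound). A two-point argument as in Low (1997) still prevents honest intervals from being of smaller order than $n^{-\underline s/(2\underline s+1)}$. Under the conditions of Theorem 3.1, however, this is smaller than all the target rates. The dominant bias comes from fluctuations of $g$ between design points, and their magnitude can be estimated.

## 4. Discussion

For a change of slope, the results give the minimax exponent and the range of honest adaptation in every dimension. They do not exclude an improvement of the rate $n^{-\kappa_s}$ by a factor $n^{o(1)}$.

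For the size of the kink, and for the location when $\gamma\ge2$, Theorem 2.4 identifies the critical dimension. Above it, the upper and lower exponents differ by $(d-2s-1)/(d(d+3))$. We also have not treated designs with positive smoothness below $s$, or adaptation when the error variance is unknown.

## 5. Proofs

Constants $c,C$ do not depend on $n$ or on the element of the class, and may change from line to line.

### 5.1. Upper bounds: Proofs of Theorem 2.2 and the first part of Theorem 2.4

**Lemma 5.1.** *For any $\gamma\ge1$ and $s>\gamma$, there are $c_0>0$ and an estimator of $\theta$ with error $O_P(n^{-c_0})$ over $\mathcal F_s$.*

*Proof.* The functions $f$ are uniformly bounded and Lipschitz. Hence the partitioning estimate $\tilde f$ with cubes of side $n^{-1/(d+2)}$ satisfies $E\|\tilde f-f\|_2^2=O(n^{-2/(d+2)})$ (Györfi et al., 2002, Theorem 4.3). Choose a member of the class whose $L_2$-distance to $\tilde f$ is within $1/n$ of the infimum, and report its kink location. It suffices to show that any two members satisfy
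$$\|f_1-f_2\|_2\ge c\,|\theta_1-\theta_2|^{\gamma+1/2}.$$

Apply the forward difference of order $\gamma+1$ in the first coordinate, with step $r=c|\theta_1-\theta_2|$, at points with $x^{(1)}\in\theta_1-\gamma r-[0,r/2]$. For small $c$, the kink of $f_1$ contributes at least $(r/2)^\gamma/(L\gamma!)$ in absolute value, and the kink of $f_2$ contributes zero. The smooth parts contribute $O(r^{\min(s,\gamma+1)})$, which is less than half as much. Integrating the square proves the inequality. ∎

Now let $\gamma=1$. For a stencil, let $P_\pm g$ be the polynomials interpolating $g$ at the anchor points, and put $e_\pm=g-P_\pm g$. Let $\bar\Gamma$ be the average over all stencils of
$$\sup\big\{|\nabla e_+(x)|+|\nabla e_-(x)|:\ x\in[t-2w,t+2w]\times S'\big\}.$$
Interpolation reproduces the Taylor polynomial of $g$, so each supremum is at most $Ch^{s-1}$. Put
$$N=nh\,(w/h)^{d+1}.$$

**Lemma 5.2.** *Suppose that $|t-\theta|\le w$, $h\to0$ and $Nh^2\to\infty$. Then the output of the step has error $O_P(w\bar\Gamma+N^{-1/2})$.*

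*Proof.* Fix a round and a cube $S$. The anchor condition holds with probability bounded away from zero. The $(h/w)^{d-1}$ subcubes $S'$ satisfy the pair condition independently. Each does so with a probability that is of order $(w/h)^{2d}$ and bounded away from one, and these probabilities have a bounded sum. This gives the following property.

> (∗) A given $S'$ yields the stencil of $S$ with probability $\asymp(w/h)^{2d}$. Conditionally on this event, the selected points are independent, with densities within constant factors of the uniform densities on their boxes.

Different cubes $S$ and different rounds are independent. Hence the number of stencils is of order $N$ with probability tending to one.

We have $f=g$ on the left boxes, and $f(x)=g(x)+a(x^{(1)}-\theta)$ on the right boxes. Given the design, therefore,
$$EZ=a(t-\theta)+\{e_+(X_+)-e_+(x_0)\}-\{e_-(X_-)-e_-(x_0)\},\qquad EZ'=a-\partial_1(e_+-e_-)(x_0).$$
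The conditional variances are at most $C$ and $Ch^{-2}$, and different stencils use different observations. Thus
$$\bar Z-a(t-\theta)=O_P(w\bar\Gamma+N^{-1/2}),\qquad \bar Z'-a=O_P(\bar\Gamma+h^{-1}N^{-1/2})=o_P(1).$$
Since $|a|\ge1/L$ and $w\le h$, the claim follows from
$$t-\bar Z/\bar Z'-\theta=\big\{(t-\theta)(\bar Z'-a)-(\bar Z-a(t-\theta))\big\}/\bar Z'.\qquad∎$$

*Proof of Theorem 2.2.* With $h=\max(w,\rho)$, the term $wh^{s-1}$ increases in $w$, and $N^{-1/2}$ decreases. At $w=w_s$ both are of order $n^{-\kappa_s}$.

Start from the estimator of Lemma 5.1 with $w=\max(n^{-c_0/2},w_s)$. There is $c_1>0$ such that $h^{s-1}\le Cn^{-2c_1}$ for this and all smaller widths. By Lemma 5.2, a step of width $w\ge w_s$ has error $O_P(wn^{-2c_1})$. With probability tending to one, its output is therefore a valid input for the width $\max(wn^{-c_1},w_s)$. After boundedly many steps the width is $w_s$, and the error is $O_P(n^{-\kappa_s})$. ∎

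*Proof of the upper bound in Theorem 2.4.* Use only steps with $w=h$. Replace $Z$ and $Z'$ by the derivatives $\partial_1^{\gamma-1}$ and $\partial_1^{\gamma}$ of $\hat P_+-\hat P_-$ at $x_0$. Since $D\ge\gamma$, the kink term is reproduced exactly. As in Lemma 5.2, the averages estimate $a(t-\theta)$ and $a$ with errors
$$O_P\big(h^{-i}\{h^s+(nh)^{-1/2}\}\big),\qquad i=\gamma-1,\ \gamma .$$
For $h\ge n^{-1/d_s}$ a step therefore has error $O_P(h\cdot h^{s-\gamma})$. Iterating as above down to $h\asymp n^{-1/d_s}$ gives both rates. ∎

### 5.2. Adaptive intervals: Proof of Theorem 3.1

All classes involved are contained in $\mathcal F_{\underline s}$ with a larger $L$. We have $\ell^{\underline s-1}\asymp\rho^{s^*-1}$. Up to constants, $\hat w$ therefore lies between $w_{\underline s}$ and $w_{s^*}$. Moreover $w_{s^*}=o(\ell)$, because $n^2\ell^{d+2\underline s+1}\to\infty$. By Theorem 2.2, $t-\theta=o_P(w_{\underline s})$. We may thus condition on a value of $t$ for which $|t-\theta|\le\hat w\le\ell$.

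Choose a dyadic cube $S''$ of side $\ell$ uniformly at random, and let $S\supset S''$ be the dyadic cube of side $\rho$. Choose uniform anchor points for $B_\pm(S)$, and independent uniform points $U_\pm,U'_\pm$ in $B_\pm(S'')$. Define
$$\Gamma^2=\sum_\pm E\sup_{[t-2\ell,t+2\ell]\times S''}|\nabla e_\pm|^2,\qquad V=\sum_\pm E\big(e_\pm(U_\pm)-e_\pm(U_\pm')\big)^2 .$$

On $[t-2\ell,t+2\ell]\times S''$, the function $e_\pm$ is a polynomial of degree at most $D$ plus a remainder of size $O(\ell^{\underline s})$ with gradient $O(\ell^{\underline s-1})$. All norms on such polynomials modulo constants are equivalent. After rescaling, this gives
$$\Gamma\le C\big(\ell^{-1}V^{1/2}+\ell^{\underline s-1}\big).$$
We also have $\Gamma\le C\rho^{\underline s-1}$.

Given the design, $H$ has mean $e_\pm(X)-e_\pm(X')$ and a bounded fourth moment. Property (∗) holds for the modified stencils as well. Hence
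$$E\hat V\asymp V,\qquad \operatorname{Var}\hat V\le \frac{C}{n^2\ell^{d+1}}\asymp\ell^{4\underline s}. \tag{5.1}$$
It follows that $\Gamma=O_P(\hat\Gamma)$.

The last step uses fresh data and a width $\hat w\le\ell$. By (∗) and Markov's inequality, $\bar\Gamma=O_P(\Gamma)$ in this step. Also $N\asymp n^2\hat w^{d+1}$, so that $N^{-1/2}\asymp\hat w\hat\Gamma=o(\rho)$. Lemma 5.2 gives $\hat\theta-\theta=O_P(\hat w\hat\Gamma)$ uniformly over the union of the classes, which proves honesty for large $C_\alpha$.

On $\mathcal F_s$ we have $V\le C\ell^2\rho^{2(s-1)}$. By (5.1) and $s\le s^*$,
$$\hat\Gamma=O_P(\rho^{s-1}+\rho^{s^*-1})=O_P(\rho^{s-1}).$$
Thus $\hat w\hat\Gamma\asymp n^{-2/(d+3)}\hat\Gamma^{(d+1)/(d+3)}=O_P(n^{-\kappa_s})$. ∎

### 5.3. Hiding a perturbation in the design

Throughout this subsection $1<s<(d-1)/2$.

If $g$ could depend on the design points in a small cell, it could interpolate a displacement of the kink at those points. It must in fact be chosen in advance. However, a prior that couples $g$ with $p$ can imitate such a dependence. The cost of the imitation is measured by the following norm.

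Let $Q=(-1,1)^d$. Let $\mathcal G$ be the set of functions on $\mathbb R^d$ that vanish outside $Q$ and satisfy $\|g\|_s\le1$. For a kernel $G(x;z)$, with $x=(x_1,\dots,x_k)\in Q^k$ and $z\in Q$, let $\|G\|_\otimes$ be the infimum of $\sum_j|c_j|$ over all countable representations
$$G(x;z)=\sum_jc_j\,\phi_{j1}(x_1)\cdots\phi_{jk}(x_k)\,g_j(z),\qquad |\phi_{jl}|\le1,\quad g_j\in\mathcal G,$$
with measurable $\phi_{jl}$. We write $G[x]=(G(x;x_l))_{l\le k}$ and $g[x]=(g(x_l))_{l\le k}$.

For $0<b\le1/2$, call a function $u$ on $\mathbb R^d$ *$b$-admissible* if it vanishes outside $[-3/4,3/4]^d$ and is a sum of pieces of the following two kinds:

* one measurable piece $u_0$ with $|u_0|\le C$, which vanishes for $|z^{(1)}|>Cb$;
* for each dyadic $r\in[b,1]$, one smooth piece $u_r$, which vanishes for $|z^{(1)}|>Cr$ and whose derivatives of each order $m\ge0$ are bounded by $C_mr^{-m}$.

The constants in this definition are regarded as fixed.

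**Lemma 5.3** (Interpolation). *For each $k\ge1$ there is a constant $C$ such that the following holds with $\Lambda=C\log^C(e/b)$. For every $b$-admissible $u$ there is a kernel $G^u_k$, symmetric in $x_1,\dots,x_k$, with*
$$\|G_k^u\|_\otimes\le\Lambda/b,\qquad \sup_x|G_k^u[x]|\le\Lambda,\qquad \big|\{x\in Q^k:G_k^u[x]\ne u[x]\}\big|\le\Lambda b^{d+1}.$$
*For $k=1$ the exceptional set is empty.*

The proof is in Appendix A. Replacing $G_k^u$ by $(G_k^u-G_k^{-u})/2$, we may assume that $G_k^{-u}=-G_k^u$.

Below, *discrete* means concentrated on a countable set.

**Lemma 5.4** (Moment matching). *For $K\in\mathbb N$ and $c\in(0,1)$ there is $\varrho>0$ with the following property. Let $(\varpi,G_1,\dots,G_K)$ be a discrete random element, where $\varpi$ is a function on $Q$ with $|\varpi-1|\le\varrho$, and $G_k$ is a symmetric kernel on $Q^k$ with $\|G_k\|_\otimes\le\varrho$. Then there are discrete priors $\pi_0,\pi_1$ on pairs $(p,g)$, with $|p-1|\le c$ and $g\in\mathcal G$, such that*
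$$E_{\pi_1}\Big[\prod_{l\le k}p(x_l)\,W(g[x])\Big]=E_{\pi_0}E\Big[\prod_{l\le k}(p\varpi)(x_l)\,W\big(g[x]+G_k[x]\big)\Big] \tag{5.2}$$
*for all $k\le K$, all $x\in Q^k$ and all polynomials $W$ of degree at most $K$. The inner expectation is over the random element, taken independent of $(p,g)$. Moreover, $\pi_0$ is invariant under $g\mapsto-g$, and $\pi_1\{(1,0)\}\ge1/2$.*

*Proof.* Write $T(p,g)$ and $\tilde T(p,g)$ for the integrands of $E_{\pi_1}$ and $E_{\pi_0}$ in (5.2). For each allowed pair $(p,g)$, we first construct a discrete signed measure $\nu_{p,g}$ on allowed pairs such that, for all $k,x,W$ simultaneously,
$$\int T\,d\nu_{p,g}=\tilde T(p,g)-T(p,g),\qquad \|\nu_{p,g}\|\le C\varrho . \tag{5.3}$$

For $k=0$ the difference is zero. Fix $k\ge1$. Expand $W$ about $g[x]$, insert a representation of $G_k$, and telescope $\prod_l\varpi(x_l)-1$. This expresses $\tilde T-T$ as a countable linear combination of terms
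$$\operatorname{Sym}(\phi_1\otimes\dots\otimes\phi_k)(x)\cdot D^mW(g[x])\big(g_1[x],\dots,g_m[x]\big), \tag{5.4}$$
with $0\le m\le K$, $|\phi_l|\le1$ and $g_j\in\mathcal G$. The total weight is at most $C\varrho$, and the combination does not depend on $x$ or $W$. The average $\operatorname{Sym}$ over permutations may be inserted because $G_k$, $\prod_lp(x_l)$ and $\prod_l\varpi(x_l)$ are symmetric.

A linear functional on polynomials of bounded degree is a finite linear combination of evaluations in any prescribed open set. We apply this to each factor in (5.4).

* Let $p_t=t_0+\sum_{l\le k}t_l\phi_l$. Then $|p_t-1|\le c$ for $t$ in a fixed neighborhood of $(1,0,\dots,0)$. The product $\prod_{l\le k'}p_t(x_l)$ is a homogeneous polynomial of degree $k'$ in $t$. Its coefficient of the monomial $t_1\cdots t_k$ is $k!\operatorname{Sym}(\phi_1\otimes\dots\otimes\phi_k)(x)$ if $k'=k$, and zero otherwise. So a finitely supported signed measure on the $p_t$, of bounded variation norm, produces the first factor at order $k$ and zero at all other orders $k'\le K$.
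* The second factor is $\partial_{t_1}\cdots\partial_{t_m}W\big((t_0g+\sum_jt_jg_j)[x]\big)$ at $t=(1,0,\dots,0)$. It is a fixed linear combination of evaluations at points with $\sum_{j\ge0}|t_j|<1$. At these points $t_0g+\sum_jt_jg_j\in\mathcal G$.

Taking the product of the two measures, and summing over the terms and over $k$, gives (5.3).

To pass to probability measures, let $\mu_0$ be the unit mass at $(1,0)$. Recursively, put $\nu_j=\int\nu_{p,g}\,d\mu_j$, and let $\mu_{j+1}$ be the sum of $|\nu_j|$ and its image under $g\mapsto-g$. For small $\varrho$ we have $\|\mu_j\|\le2^{-j}$. Set
$$\mu=\sum_{j\ge0}\mu_j,\qquad \mu'=\mu+\sum_{j\ge0}\nu_j=\mu_0+\sum_{j\ge0}(\mu_{j+1}+\nu_j)\ \ge\ \mu_0 .$$
By (5.3), $\int T\,d\mu'=\int\tilde T\,d\mu$. The case $k=0$ shows that $\mu$ and $\mu'$ have the same mass, which is at most $2$. Normalizing them gives $\pi_0$ and $\pi_1$. ∎

Let $\mathbf P(p,f)$ be the law of a Poisson process on $[0,1]^d$ with intensity $4np$, in which a point $x$ carries an independent $N(f(x),\sigma^2)$ mark.

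For $\ell>0$, consider those cells $Q_\nu=(1/2,\ell\nu)+\ell Q$, $\nu\in\mathbb Z^{d-1}$, that meet $[0,1]^d$. We identify functions on $Q$ with functions on $Q_\nu$ by this change of variables. Outside the cell, multiplicative factors are extended by $1$ and additive terms by $0$.

**Proposition 5.5.** *For $\eta>0$ and $c\in(0,1/4)$ there is $c'>0$ with the following property. Suppose that*
$$1/n\le w\le\ell/2,\qquad \ell\le n^{-(1+\eta)/d},\qquad 0<A\le n^{-\eta}\ell^{s-1}w .$$
*Let $(\varpi_\nu,u_\nu)$ be independent discrete random pairs on the cells, such that $|\varpi_\nu-1|\le c'$ and $u_\nu$ is $(w/\ell)$-admissible. Put $\varpi=\prod_\nu\varpi_\nu$ and $U=A\sum_\nu u_\nu$. For large $n$ there are discrete priors $\Pi_0,\Pi_1$ on pairs $(p,g)=(\prod_\nu p_\nu,\sum_\nu g_\nu)$, with independent components $(p_\nu,g_\nu)$ on the cells, such that the following hold.*

*(i) Every subproduct of the $p_\nu$ is within $c$ of $1$, $\|g\|_s\le c$, and $|g_\nu|\le\ell^s$. Under $\Pi_0$, each $(p_\nu,g_\nu)$ has the same law as $(p_\nu,-g_\nu)$.*

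*(ii) Uniformly over all functions $f_0$ and $0\le p_0\le2$,*
$$\mathrm{TV}^2\Big(E_{\Pi_0}E\,\mathbf P(p_0p\varpi,f_0+g+U),\ E_{\Pi_1}\mathbf P(p_0p,f_0+g)\Big)\le n^2w^{d+1}A^2\log^Cn+o(1).$$

*(iii) If each $(\varpi_\nu,u_\nu)$ has the same law as $(\varpi_\nu,-u_\nu)$, then $A^2$ may be replaced by $A^4$ in (ii).*

*Proof.* Put $b=w/\ell$, $\lambda=4n\ell^d\le4n^{-\eta}$, $\tau=c_1\ell^s$ and $\beta=A/\tau$, where $c_1$ is a small constant. Fix an even $K$, depending only on $\eta$ and $d$, such that $n^d(\lambda^{K/2}+\tau^K)\to0$.

By Lemma 5.3, $\|\beta G_k^{u_\nu}\|_\otimes\le\Lambda n^{-\eta}/c_1\to0$ for $k\le K$. In each cell, apply Lemma 5.4 to $\varpi_\nu$ and these kernels, with tolerance $c_1$, and multiply the resulting function $g$ by $\tau$. A point lies in at most $2^{d-1}$ cells, so (i) holds if $c_1$ is small.

*Reduction to one cell.* Split the cells into $2^{d-1}$ classes according to the parities of the coordinates of $\nu$. Pass from the first mixture to the second one class at a time. When changing a class, condition on the variables of all other classes and absorb them into $p_0$ and $f_0$. The new $p_0$ remains bounded; we extend it by zero outside $[0,1]^d$.

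The cells of one class are disjoint, so their observations are now independent. There are $O(\ell^{1-d})$ of them, and $\ell^{1-d}\lambda^2b^{d+1}=16\,n^2w^{d+1}$. By additivity of the Kullback–Leibler divergence and Pinsker's inequality, (ii) follows if the two mixtures in a single cell satisfy
$$\chi^2\le C\lambda^2A^2\Lambda^3b^{d+1}+C(\lambda^{K/2}+\tau^K). \tag{5.5}$$

*One cell.* Work on $Q$, with $g\in\mathcal G$. The second mixture dominates one half of the law corresponding to $(p,g)=(1,0)$. Take likelihood ratios with respect to this law and expand them in Hermite polynomials of the marks, as in Cai and Low (2011). This gives
$$\chi^2\le C\sum_{k\ge0}\frac{\lambda^k}{k!}\sum_{m\in\mathbb N_0^k}\frac{(\tau/\sigma)^{2|m|}}{m!}\int_{Q^k}D_{k,m}(x)^2\prod_{l}p_0(x_l)\,dx,$$
where
$$D_{k,m}(x)=E_{\pi_0}E\Big[e^{-\lambda\int p_0p\varpi}\prod_l(p\varpi)(x_l)\,\big(g[x]+\beta u[x]\big)^m\Big]-E_{\pi_1}\Big[e^{-\lambda\int p_0p}\prod_lp(x_l)\,g[x]^m\Big].$$

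Since $|D_{k,m}|\le C^{1+k+|m|}$, the terms with $k>K/2$ or $|m|>K$ are covered by the remainder in (5.5). So is the error from replacing the exponentials by their Taylor polynomials of degree $K/2$.

The Taylor term of order $j$ is $(-\lambda)^j/j!$ times an integral over $j$ additional points $x'$. Apply (5.2) to the $k+j$ points $(x,x')$. The integrand becomes the expectation of a bounded factor times
$$\big(g[x]+\beta u[x]\big)^m-\big(g[x]+\beta\tilde u\big)^m, \tag{5.6}$$
where $\tilde u$ consists of the first $k$ entries of $G^u_{k+j}[x,x']$.

The difference (5.6) vanishes if $m=0$ or $k+j\le1$. Otherwise it is at most $C\beta\Lambda$ in absolute value, and it vanishes outside a set of $(x,x')$ of measure $\Lambda b^{d+1}$. By the Cauchy–Schwarz inequality, its contribution to $\chi^2$ is at most
$$C\lambda^{k+2j}\tau^2\beta^2\Lambda^3b^{d+1}.$$
Since $k+2j\ge2$ and $\tau\beta=A$, this proves (5.5).

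Under the hypothesis of (iii), we may average (5.6) over $\pm u$. The function $v\mapsto(g[x]+v)^m+(g[x]-v)^m$ is constant for $|m|\le1$, and otherwise has gradient $O(|v|)$ near zero. So only $|m|\ge2$ contributes, and the bound $C\beta\Lambda$ improves to $C\beta^2\Lambda^2$. This replaces $A^2\Lambda^3$ by $A^4\Lambda^5$ in (5.5). ∎

### 5.4. Lower bounds: Proofs of Theorem 2.3 and the second part of Theorem 2.4

If $p\ge1/2$, the process $\mathbf P(p,f)$ has at least $n$ points with probability tending to one. A random selection of $n$ of them is a sample from (1.1) with density $p/\!\int p$. This density lies in $[1/M,M]$ when $p$ is uniformly close enough to $1$. It therefore suffices to compare mixtures of the laws $\mathbf P(p,f)$.

Let $f_*(x)=(x^{(1)}-1/2)_+^\gamma/\gamma!$. Let $\Delta$ be the change in $f_*$ when the location ($i=\gamma-1$) or the size ($i=\gamma$) is increased by $\delta$. Take a smooth kernel supported in $[-1/4,1/4]$ that reproduces polynomials of degree $\gamma$. Let $\Delta_h$ be the convolution of $\Delta$ with this kernel, in the first coordinate and at bandwidth $h$.

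The function $\Delta$ is a polynomial of degree at most $\gamma$ on either side of the slab $1/2\le x^{(1)}\le1/2+\delta$. It vanishes on the left, and its $i$-th derivative is bounded by $\delta$. Hence, for $4\delta\le h\le1$,
$$\|\Delta_h\|_s\le C\delta h^{i-s},\qquad |\Delta-\Delta_h|\le C\delta h^i\,\mathbf 1\{|x^{(1)}-1/2|\le h/2\}. \tag{5.7}$$

*The case $d\le2s+1$.* Take $p=1$, $h=n^{-1/(2s+1)}$ and $\delta=n^{-\eta}h^{s-i}$. By (5.7), both $f_*$ and $f_*+\Delta-\Delta_h$ belong to the class for large $n$. Their Kullback–Leibler divergence is $O(n\delta^2h^{2i+1})=O(n^{-2\eta})$, and their parameters differ by $\delta$. As $\eta>0$ is arbitrary, the lower bounds follow.

*The case $d>2s+1$.* Let $\ell,w,A$ be as in Proposition 5.5, and put $\delta=A\ell^{-i}$. Since $s-1\ge i$, we have $\delta=o(w)$. Let $j_0$ be the largest integer with $2^{-j_0}\ell\ge w$. Then
$$\Delta-\Delta_\ell=(\Delta-\Delta_{2^{-j_0}\ell})+\sum_{0\le j<j_0}(\Delta_{2^{-j-1}\ell}-\Delta_{2^{-j}\ell}).$$
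Multiply this by a smooth partition of unity at scale $\ell$ in the last $d-1$ coordinates. By (5.7), and by differentiating the kernel, we obtain $\Delta-\Delta_\ell=A\sum_\nu u_\nu$ with deterministic $(w/\ell)$-admissible functions $u_\nu$.

Apply Proposition 5.5 with $\varpi=1$, $U=-(\Delta-\Delta_\ell)$ and $f_0=f_*+f_1-U$, where $f_1$ is arbitrary. If $n^2w^{d+1}A^2\le n^{-\eta}$, then uniformly in $p_0$ and $f_1$,
$$\mathrm{TV}\Big(E_{\Pi_0}\mathbf P(p_0p,\,f_*+f_1+g),\ E_{\Pi_1}\mathbf P\big(p_0p,\,(f_*+\Delta)+f_1+g-\Delta_\ell\big)\Big)\to0 . \tag{5.8}$$

Now take $p_0=1$, $f_1=0$ and
$$\ell=n^{-(1+\eta)/d},\qquad w=w_s,\qquad A=n^{-\eta}\ell^{s-1}w_s .$$
Since $d>2s+1$, we have $w_s=o(\ell)$ for small $\eta$. By (2.1), $n^2w_s^{d+1}A^2\le n^{-2\eta}$. Also $\|\Delta_\ell\|_s\to0$ by (5.7). For small $c$, both mixtures in (5.8) are therefore supported on $\mathcal F_s$, after normalizing $p$. Their parameters differ by
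$$\delta=n^{-\kappa_s+i/d-O(\eta)}.$$
As $\eta$ is arbitrarily small, the lower bounds follow.

Finally, if $d>2s+1$ and $s-i\ge1$, then
$$\frac{s-i}{2s+1}-\Big(\kappa_s-\frac id\Big)=\frac{d-2s-1}{d}\Big(\frac{s-i}{2s+1}-\frac1{d+3}\Big)>0 .$$
This proves the last assertion of Theorem 2.4. ∎

### 5.5. Limits of adaptation: Proof of Theorem 3.2

It suffices to find a mixture over $\mathcal F_s$ with $\theta=1/2$ and a mixture over $\mathcal F_{\underline s}$ with $\theta=1/2+\delta$, where $\delta\ge n^{-\kappa_s+\xi}$, whose total variation distance tends to zero. Under the first mixture, an honest interval then contains both locations with probability at least $1-2\alpha-o(1)$.

If $d\le2\underline s+1$, use the two functions from the first case of Section 5.4, constructed for smoothness $\underline s$. The function $f_*$ belongs to every class, and $\delta=n^{-\kappa_{\underline s}-\eta}$. So $s=\overline s$ and a small $\eta$ suffice.

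Let $d>2\underline s+1$. Choose $\chi$ with
$$\max\Big\{\frac1d,\ \frac2{d+4\underline s+1}\Big\}<\chi<\frac2{d+2\underline s+1}, \tag{5.9}$$
and put $\ell=n^{-\chi}$ and $s_0=1+d\chi(\underline s-1)$. As $\chi$ decreases to the left endpoint, $s_0$ decreases to $\max(\underline s,s^*)$. We may therefore assume that $s_0<\min(\overline s,(d-1)/2)$. We take $s$ slightly larger than $s_0$, and then $\eta$ small. Proposition 5.5 is used twice.

*Fine scale.* Use smoothness $\underline s$, cell size $\ell$, and
$$w=w_{s_0},\qquad \delta=A=n^{-\eta}\ell^{\underline s-1}w=n^{-\kappa_{s_0}-\eta}.$$
The right inequality in (5.9) gives $w=o(\ell)$, and $n^2w^{d+1}A^2=n^{-2\eta}$. We obtain priors $\Pi_0,\Pi_1$ on $(p,g)$ that satisfy (5.8).

*Coarse scale.* We now hide the fine pair $(p,g)\sim\Pi_0$ itself. Use smoothness $s$ and
$$\ell'=n^{-(1+\eta)/d},\qquad A'=\ell^{\underline s},\qquad w'=n^\eta A'(\ell')^{1-s}=\ell\,n^{(s-s_0)/d+O(\eta)}\ge\ell .$$
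By the left inequality in (5.9), both $\ell n^{1/d}$ and $n^2\ell^{d+4\underline s+1}$ are negative powers of $n$. If $s-s_0$ and $\eta$ are small, then $w'/\ell'$ and $n^2(w')^{d+1}(A')^4$ are negative powers of $n$ as well.

Assign each fine cell to a coarse cell with the nearest center. Let $\varpi_\nu$ be the product of the fine density factors assigned to the coarse cell $\nu$, and let $A'u_\nu$ be the sum of the corresponding fine regression terms.

By Proposition 5.5 (i), the pairs $(\varpi_\nu,u_\nu)$ are independent and have the symmetry required in (iii). Each $u_\nu$ is bounded and vanishes for $|z^{(1)}|>\ell/\ell'$, so it is $(w'/\ell')$-admissible. We take the tolerance at the fine scale to be smaller than the constant $c'$ required at the coarse scale. Part (iii) then provides priors $\Pi_0',\Pi_1'$ on $(p',g')$ with
$$\mathrm{TV}\Big(E_{\Pi_1'}\mathbf P(p',f_*+g'),\ E_{\Pi_0'}E_{\Pi_0}\mathbf P(p'p,f_*+g'+g)\Big)\to0 .$$

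In the second mixture, $(p',g')$ is independent of $(p,g)$. We may thus apply (5.8) conditionally, with $p_0=p'$ and $f_1=g'$. This gives
$$\mathrm{TV}\Big(E_{\Pi_1'}\mathbf P(p',f_*+g'),\ E_{\Pi_0'}E_{\Pi_1}\mathbf P\big(p'p,(f_*+\Delta)+g'+g-\Delta_\ell\big)\Big)\to0 .$$
For small tolerances, the first mixture is supported on $\mathcal F_s$ and the second on $\mathcal F_{\underline s}$. The locations differ by $n^{-\kappa_{s_0}-\eta}$. Taking $\eta<\kappa_s-\kappa_{s_0}$ completes the proof. ∎

## Appendix A: Proof of Lemma 5.3

Since $d>2s+1>3$, we have $d\ge4$. Fix a smooth $\zeta$ with values in $[0,1]$, supported in $Q$ and equal to $1$ on $[-3/4,3/4]^d$. For $k=1$ take $G(x_1;z)=u(x_1)\zeta(z)$. From now on let $k\ge2$.

### A.1. A bound for the tensor norm

Call a function $F(x_1;y)$, $y\in\mathbb R^J$, *tame* if it is measurable in $x_1$ and if, on the region considered, all its $y$-derivatives, including order zero, are bounded independently of $x_1$, $b$ and the scales introduced below.

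Suppose that $F$ is tame and supported in a fixed ball in $y$. Suppose also that $y$ is a linear function of $(x,z)$ whose $z$-part has norm at most $1/R$, where $R\le1$. Then
$$\|\zeta(z)F\|_\otimes\le CR^{-s}. \tag{A.1}$$
To see this, expand $F$ in a Fourier series in $y$, on a cube of side $T\ge1$ containing both its support and the range of $y$. The coefficient at the frequency $\omega\in(2\pi/T)\mathbb Z^J$ is a function of $x_1$ bounded by $CT^{-J}(1+|\omega|)^{-J-1-s}$. The exponential factorizes over $x_1,\dots,x_k,z$. Its $z$-factor, multiplied by $\zeta$, has $\|\cdot\|_s$-norm at most $C(1+|\omega|)^sR^{-s}$. Splitting the factors into real and imaginary parts and summing over $\omega$ gives (A.1), uniformly in $T$.

### A.2. Reduction to a bump around one point

Let $\psi$ be smooth, supported in the unit ball, with $\psi(0)=1$. To a smooth piece $u_r$ of $u$ associate the bumps
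$$v_l(x;z)=u_r(z)\,\psi\Big(\frac{z-x_l}r\Big)\prod_{j<l}\Big\{1-\psi\Big(\frac{z-x_j}r\Big)\Big\},\qquad l=1,\dots,k .$$
By telescoping, $\sum_lv_l[x]=u_r[x]$.

To the piece $u_0$ associate $v_l(x;z)=u_0(x_l)\psi((z-x_l)/r)$ with $r=b$. Then $\sum_lv_l[x]=u_0[x]$, unless some point with $|x_l^{(1)}|\le Cb$ has another point within distance $b$. This exception has measure $O(b^{d+1})$.

There are $O(\log(e/b))$ bumps in all. Consider one of them, $v$, and relabel its center as $x_1$. It vanishes unless $|z-x_1|\le r$ and $|x_1^{(1)}|\le Cr$. We shall construct a kernel $G$ and a weight $\Omega(x)\in[0,1]$ such that
$$\|\zeta G\|_\otimes\le\Lambda/b,\qquad G[x]=\Omega(x)\,v[x],\qquad \big|\{x:|x_1^{(1)}|\le Cr,\ \Omega(x)\ne1\}\big|\le\Lambda b^{d+1}. \tag{A.2}$$
Summing $\zeta G$ over the bumps and averaging over permutations of $x$ then proves the lemma, with a larger $\Lambda$.

### A.3. Interpolation for a fixed profile of distances

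Let $\psi_0$ be smooth and radially decreasing, equal to $1$ for $|y|\le2\sqrt d$ and to $0$ for $|y|\ge4\sqrt d$. Put $\vartheta(y)=\psi_0(y)-\psi_0(2y)$. This function is supported in $\sqrt d\le|y|\le4\sqrt d$.

A *profile* is a choice of dyadic numbers $t_2,\dots,t_k\in[b^2,1]$. Its weight is $\prod_{j\ge2}\vartheta(y_j)$, where $y_j=(x_j-x_1)/t_j$. There are $O(\log^k(e/b))$ profiles. Their weights sum to at most one, and to exactly one outside a set of measure $O(b^{2d})$.

Fix a profile, and relabel the points so that $t_2\le\dots\le t_k$. Put $r_j=\max(t_j,r)$ for $2\le j\le k$, and $r_j=1$ for $j>k$. Define
$$q=\lceil s\rceil+1,\qquad R=r_{q+1},\qquad P=R^s\prod_{j=2}^q\frac{r_j}R,\qquad y_0=\frac{z-x_1}R .$$
Note that $q\ge3$, $q-s\ge1$ and $2(q-2)<2s<d-1$. In what follows, we work on the support of the profile weight.

Let $x_1,\dots,x_{k_0}$ consist of $x_1$ and the points with $t_j\le r$. For $j>k_0$ we have $|x_j-x_1|>2r$. Hence $v$ does not depend on $x_j$, and it vanishes at $z=x_j$. For such $j$, the affine function
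$$\lambda_j(z)=1-\frac{\langle y_j,z-x_1\rangle}{t_j|y_j|^2}$$
vanishes at $x_j$ and is at least $1/2$ on the support of $v$. Thus $\tilde v=v/\prod_{j>k_0}\lambda_j$, extended by zero, is tame in the variables $(z-x_1)/r,y_2,\dots,y_k$.

Apply the identity
$$\varphi(z)=\varphi(x_j)+\Big\langle\frac{z-x_j}r,\ r\int_0^1\nabla\varphi\big(x_j+t(z-x_j)\big)\,dt\Big\rangle$$
to $\tilde v$ with $j=k_0$, then to the components of the integral with $j=k_0-1$, and so on down to $j=1$. This is the Newton form of the interpolation scheme of Kergin (1980). The last remainder vanishes at $x_1,\dots,x_{k_0}$.

Drop that remainder and multiply by $\prod_{j>k_0}\lambda_j$. We obtain a polynomial $I$ in $z$ that agrees with $v$ at all $k$ points. It is a sum of boundedly many terms
$$F\prod_{j=m+1}^k\lambda_j(z),\qquad \lambda_j(z)=\frac{\langle e_j,z-x_j\rangle}{r_j},\qquad 1\le m\le k_0, \tag{A.3}$$
where $F$ and the vectors $e_j$ are tame functions of $y_2,\dots,y_k$ and may vary from term to term.

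Since $z-x_j=Ry_0-t_jy_j$, for bounded $y_0$ the factor $\lambda_j$ is $\max(1,R/r_j)$ times a tame function. Hence $I$ is $R^s/P$ times a tame function. Multiplication by $\psi_0(y_0)$ does not change the values of $I$ at the points, because $R\ge r$. By (A.1),
$$\Big\|\zeta\,\psi_0(y_0)\,I\prod_{j\ge2}\vartheta(y_j)\Big\|_\otimes\le C/P .$$
If $P\ge b$, we use this kernel and retain the full weight of the profile.

### A.4. Saving one factor

Let $P<b$, and define $\phi>0$ by
$$\phi^2=\frac{r_3}R\cdot\frac bP .$$
If $\phi\ge1$, we discard the profile. If $\phi<1$, then $r_3<R$, so $k\ge3$. In this case we use the fact that three points are rarely close to a line.

Let $y_3^\perp$ be the component of $y_3$ orthogonal to $y_2$. Where $y_3^\perp\ne0$, put
$$y_3^*=\frac{y_3^\perp}{|y_3^\perp|^2},\qquad y_2^*=\frac{y_2-\langle y_2,y_3\rangle y_3^*}{|y_2|^2},\qquad \mu(z)=1-\Big\langle\frac{y_2^*}{t_2}+\frac{y_3^*}{t_3},\,z-x_1\Big\rangle .$$
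Then $\mu(x_1)=1$ and $\mu(x_2)=\mu(x_3)=0$. In each term (A.3) with $m=1$, replace $\lambda_2(z)\lambda_3(z)$ by $\lambda_2(x_1)\lambda_3(x_1)\mu(z)$. The resulting polynomial $I'$ has the same values as $I$ at all $k$ points.

We multiply the profile weight by
$$\Omega_\phi=\sum_{t\text{ dyadic},\ \phi\le t\le2}\vartheta(y_3^\perp/t).$$
This factor lies in $[0,1]$, and equals one if $|y_3^\perp|\ge C\phi$. The kernel for the profile is $\psi_0(y_0)\,I'\,\Omega_\phi\prod_j\vartheta(y_j)$.

*Norm of the kernel.* Fix $t$. Using a smooth partition of unity on the line, split the corresponding term into $O(1/t)$ pieces, indexed by integers $\iota$ with $|\iota|\le C/t$, on which
$$\Big|\frac{\langle y_2,y_3\rangle}{t|y_2|^2}-\iota\Big|\le1 .$$
On one piece, replace the variable $y_3$ by $\tilde y_3=y_3/t-\iota y_2$, which is still linear in $x$. The piece has bounded support in $\tilde y_3$, and $|\tilde y_3^\perp|\asymp1$ there. All cutoffs, and the functions $y_3$, $ty_2^*$ and $ty_3^*$, are tame in the new variables.

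Each $\lambda_j(x_1)$ is $t_j/r_j$ times a tame function. Therefore $\lambda_2(x_1)\lambda_3(x_1)\mu(z)$ is $t^{-1}R/r_2$ times a tame function. The terms of (A.3) with $m\ge2$ do not contain $\lambda_2$, so they already gain the factor $r_2/R\le r_3/R$. On each piece, $I'$ is thus
$$\frac1t\cdot\frac{r_3}R\cdot\frac{R^s}P$$
times a tame function. Apply (A.1), and sum over the pieces and over $t$. After multiplication by $\zeta$, the kernel has norm at most
$$C\sum_{t\ge\phi}t^{-2}\,\frac{r_3}{RP}\ \le\ \frac{C\,r_3}{\phi^2RP}\ =\ \frac Cb .$$

*Measure of the lost configurations.* Within $\{|x_1^{(1)}|\le Cr\}$, the support of the profile has measure at most
$$Cr\prod_{j=2}^{q+1}r_j^d=Cr\,(PR^{q-s})^d\le CrP^dR^d .$$
The additional condition $|y_3^\perp|\le C\phi$ reduces this bound by a factor $C\phi^{d-1}$. For $\phi<1$ and for $\phi\ge1$ alike, we have $\min(1,\phi)^{d-1}\le\phi^{2(q-2)}$. So the set on which weight is lost has measure at most
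$$CrP^dR^d\phi^{2(q-2)}=CP^d\Big(\frac bP\Big)^{q-2}\,rR^d\Big(\frac{r_3}R\Big)^{q-2}.$$
By the definition of $P$ and the ordering of the $r_j$,
$$P\ \ge\ r_2R^{s-1}(r_3/R)^{q-2}\ \ge\ rR^d(r_3/R)^{q-2}.$$
The measure is therefore at most $CP^{d+1}(b/P)^{q-2}\le Cb^{d+1}$, because $P<b$ and $q-2\le d+1$.

Summing the kernels and the retained weights over all profiles gives (A.2). ∎
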